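# Worst-Case Time to Robust Convergence of the Simple Genetic Algorithm with Uniform Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how long genetic search can take to settle. The setting is the infinite population simple genetic algorithm (GA) on strings of length $\ell$, with proportional selection, uniform crossover at a fixed positive rate, and bitwise mutation at a fixed rate in $(0,1/2)$. Suppose that fitness values differ by a factor of at most $K$, and that convergence survives perturbations of size $1/K$ in every generation. For large $\ell$ and $\ell^2\le K\le 2^\ell$, the worst-case time to come within a small fixed distance of the limit is $\exp(K^{\Theta(1)})$. It can therefore be doubly exponential in $\ell$. The lower bound is attained from most initial populations by a GA with a single, stable, globally attracting fixed point. The largest possible number of stable fixed points more than $1/K$ apart obeys the same law.

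**Keywords**

Genetic algorithm, time to convergence, fixed points, hypercontractivity, random heuristic search.

## 1. Introduction

Vose (1996) proved that, under three hypotheses, the infinite population GA comes within $\delta$ of its limit in $O(-\log\delta)$ generations from most initial populations. His proof uses compactness and gives no bound on the implied constant. Yet that constant decides whether a run settles in any observable time. Vose read his theorem as indicating rapid settling, while allowing that a transient might outlast observation. The question taken up here is how long the transient can be, and what controls its length.

The question needs some care before it has a finite answer, so the model and the definition come first. Section 2 contains the proofs. Section 3 discusses the hypotheses and the consequences. Vose (1999) is a general reference for the model.

### 1.1 The Simple Genetic Algorithm

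Let $\Omega=\{0,1\}^\ell$, let $\Lambda$ be the simplex of probability vectors on $\Omega$, and let $\|\cdot\|$ be the sum of absolute values. An instance of *random heuristic search* is given by a heuristic $\mathcal G:\Lambda\to\Lambda$. If the current population is $p$, the next consists of $r$ independent samples from $\mathcal G(p)$. The *infinite population algorithm* iterates $\mathcal G$ itself.

Fix a mutation rate $0<\mu<1/2$ and a crossover rate $0<\chi\le1$, and put $\rho=1-2\mu$. Uniform crossover followed by mutation turns parents $x,y$ into the child $z$ with probability

$$X(x,y;z)=\prod_{i}\begin{cases}1-\mu&\text{if }x_i=y_i=z_i\\ \mu&\text{if }x_i=y_i\ne z_i\\ 1/2&\text{if }x_i\neq y_i\end{cases}$$

Without crossover the probability is $Y(x,y;z)=X(x,x;z)$. Given a positive fitness function $f$, the simple GA has heuristic $\mathcal G=\mathcal M\circ\mathcal F$, where

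$$\mathcal F(p)_z=\frac{f(z)p_z}{\sum_x f(x)p_x},\qquad \mathcal M(q)_z=\sum_{x,y}q_xq_y\,\big(\chi X+(1-\chi)Y\big)(x,y;z)$$

The *ratio* of $f$ is $\max f/\min f$.

The heuristic is *focused* if every trajectory $p,\mathcal G(p),\mathcal G^2(p),\dots$ has a limit $\omega(p)$. A fixed point is *hyperbolic* if no eigenvalue of the differential there has modulus 1, and *stable* if all have modulus less than 1. Differentials act on vectors whose components sum to zero. The heuristic is *well behaved* if preimages of null sets are null. Vose's hypotheses are that $\mathcal G$ is focused and well behaved and has hyperbolic fixed points.

The present $\mathcal G$ is always well behaved. Indeed, $\mathcal F$ is a diffeomorphism, and $d\mathcal M$ is triangular in the Walsh basis, with positive diagonal entry $\rho^{k}(1-\chi+2^{1-k}\chi)$ at each Walsh function of order $k\geq1$.

### 1.2 Time to Convergence

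Given $\delta>0$, the *time to convergence* of a convergent trajectory is the least $t\ge1$ with $\|\mathcal G^t(p)-\omega(p)\|<\delta$. As Vose observed, it is unbounded whenever there are two attracting fixed points, since $p$ can lie arbitrarily near the edge of a basin. Delays of that kind depend on exact arithmetic and say little about an algorithm subject to sampling error.

They are excluded as follows. A *$\zeta$-trajectory* is a sequence in $\Lambda$ with $\|p_{t+1}-\mathcal G(p_t)\|\le\zeta$ for all $t$. The same term is used for other maps. Convergence from $p$ *survives noise $\zeta$* if every $\zeta$-trajectory starting at $p$ comes within $\delta$ of $\omega(p)$ at some time $t\geq1$. Convergence to a stable fixed point always survives some positive noise.

The main result, Theorem 2.1, has two halves. For every fitness function of ratio at most $K$, convergence that survives noise $\zeta$ takes at most $\exp((\ell K/\zeta)^{O(1)})$ generations. Conversely, when $\delta$ is small, $\ell$ is large, and $\ell^2\le K\le2^\ell$, there is a GA of ratio at most $K$ that satisfies all of Vose's hypotheses and whose convergence survives noise $1/K$, yet takes $\exp(K^{\Omega(1)})$ generations. The constants depend on $\mu$ and $\chi$.

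Earlier work bears on this from several sides. Without selection, uniform crossover converges in $O(\log\ell)$ generations (Rabani, Rabinovich, & Sinclair, 1998; Caputo, Labbé, & Lacoin, 2024). Adaptive walks of a single string can take exponentially many steps (Kaznatcheev, 2013). Selection with recombination can produce bistability (Park & Krug, 2011) and, in a continuous time model without mutation, cycles and chaos (Weissman, 2026). Cycles also occur in GAs with nonstandard mixing (Wright & Bidwell, 1997).

Closest to the lower bound are the results of Arora, Rabani, and Vazirani (1994) and Pudlák (2001), who showed that quadratic systems can simulate polynomial space computation. Their mating rules are designed for the purpose. Here mating is blind, and only the fitness function may be chosen.

## 2. Demonstration

Unless stated otherwise, constants depend only on $\mu$ and $\chi$. Square brackets around a statement denote its indicator. The upper bound is proved first. The lower bound is then reduced to a problem in which the mating rule may be chosen freely.

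### 2.1 The Upper Bound

In this subsection a population is identified with its density relative to the uniform distribution, and $\|\cdot\|_s$ is the $L^s$ norm for that distribution. Thus $\|\cdot\|_1=\|\cdot\|$. Let $X(g,h)$ and $Y(g,h)$ be the densities of the child when the parents have densities $g$ and $h$. The first proposition is a two-parent form of the hypercontractive inequality of Bonami (1970).

**PROPOSITION 2.1:** *There are $\eta,\lambda\in(0,1)$, independent of $\ell$, such that for all densities $g,h$,*

$$\|X(g,h)\|_{1+\eta},\ \|Y(g,h)\|_{1+\eta}\ \le\ \max(\|g\|_{1+\eta},\|h\|_{1+\eta})^{\lambda}$$

PROOF: A density on one bit has the form $1+az$, with $z=\pm1$ and $|a|\le1$. Put $D(a)=\sum_{k\ge1}a^{2k}/(2k(2k-1))$. The binomial series gives

$$\|1+az\|_{1+\eta}^{1+\eta}=1+\eta(1+\eta)\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}\prod_{i=1}^{2k-2}\Big(1-\frac\eta i\Big)$$

The product lies between $1-\eta(1+\log 2k)$ and 1. Hence $\log\|1+az\|_{1+\eta}=\eta D(a)(1+O(\eta))$, uniformly in $a$.

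Now $X(1+az,1+bz)=1+\rho(a+b)z/2$, and $D(\rho(a+b)/2)\le\rho^2(D(a)+D(b))/2$. For small $\eta$ it follows that

$$\|X(g,h)\|_{1+\eta}\le\|g\|_{1+\rho\eta/2}\,\|h\|_{1+\rho\eta/2}$$

on one bit. By homogeneity this holds for all nonnegative $g,h$.

The inequality extends to $\ell$ bits by induction. Fix the child's first bit and expand over the parents' first bits. Apply the triangle inequality and the inductive hypothesis in the other bits, and then apply the one-bit inequality to the resulting norms. The same argument gives $\|Y(g,h)\|_{1+\eta}\le\|g\|_{1+\rho\eta}\|h\|_1$.

For a density $g$ and $0<u<1$, Hölder's inequality gives $\|g\|_{1+u\eta}\le\|g\|_{1+\eta}^{u(1+\eta)}$. So $\lambda=\rho(1+\eta)$ works when $\eta$ is small. □

The next result shows that after a few generations the population is confined to a small part of $\Lambda$. It combines an expansion over ancestors, as used by Rabani et al. (1998), with Maurey's sampling argument (Pisier, 1981).

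**PROPOSITION 2.2:** *Let $\ell\ge2$ and $0<\zeta<1$, and let $f$ have ratio at most $K$. For some $t_0=O(\log\ell)$, the set $\mathcal G^{t_0}(\Lambda)$ is covered by $\exp((\ell K/\zeta)^{O(1)})$ sets of diameter at most $\zeta$.*

PROOF: Attach a density $g_w$ to every list $w$ of $2^t$ strings. For $t=0$ it is the point mass. For a concatenation of two lists of equal length, put

$$g_{ww'}=\big(\chi X+(1-\chi)Y\big)\big(\mathcal F(g_w),\mathcal F(g_{w'})\big)$$

Selection takes a convex combination to a convex combination of the images, with new weights, and $X,Y$ are bilinear. So $\mathcal G^t(\Lambda)$ lies in the convex hull of these $2^{\ell2^t}$ densities.

Let $a_t$ be the largest value of $\log\|g_w\|_{1+\eta}$ at depth $t$. Then $a_0\le\ell$. Since $\mathcal F(g)\le Kg$, Proposition 2.1 gives $a_{t+1}\le\lambda(a_t+\log K)$. At depth $t_0=\lceil\log\ell/\log(1/\lambda)\rceil$, all the norms are therefore at most $b=eK^{1/(1-\lambda)}$.

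Truncate these densities at height $M=(8b^2/\zeta)^{1/\eta}$. This changes each by at most $\zeta/8$ in $L^1$, and leaves it with squared $L^2$ norm at most $M$. Given a convex combination of the $g_w$, draw $m=\lceil16M/\zeta^2\rceil$ of them independently according to its weights. The average of their truncations has mean squared $L^2$ distance at most $M/m$ from its expectation.

Hence some average of $m$ of the $g_w$ is within $\zeta/2$ of the given combination. There are at most $2^{m\ell2^{t_0}}$ such averages. □

### 2.2 Building Blocks

The obstacle to a lower bound is that mixing favors children who resemble their parents. The blocks constructed here reverse that preference and give a direction to the flow of information between generations.

For a positive vector $u$, let $\operatorname{osc}u=\log(\max u/\min u)$. Hilbert's projective distance is $\operatorname{dist}(u,v)=\operatorname{osc}(u/v)$. Oscillations add under tensor products, and the oscillation of a sum is at most the largest oscillation of its terms. A homogeneous polynomial map of degree $k$ with nonnegative coefficients multiplies projective distances by at most $k$.

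The contraction theorem of Birkhoff (1957) will be used in the following form. If every row of a nonzero matrix $H$ is either zero or positive with oscillation at most $\Delta$, then for positive $u,v$,

$$\operatorname{osc}(uH)\le\Delta,\qquad \operatorname{dist}(uH,vH)\le\tfrac12\Delta\operatorname{dist}(u,v)\tag{1}$$

A *gadget* is a finite family of sets of strings, called *cells*, which are orbits of one group of permutations of the positions. For cells $a,b,c$, let $X(a,b;c)$ be the average of $X(x,y;z)$ over $x\in a$ and $y\in b$. By symmetry it is the same for every $z\in c$. Define $Y(a,b;c)$ likewise.

A *pedigree* of depth $t$ is a complete binary tree of ancestors, with a cell at each node, a kernel ($X$ or $Y$) at each internal node, and a string from the cell at each leaf. Each leaf carries the point mass at its string. An internal node with kernel $X$, whose parents carry $u$ and $v$, carries the function $z\mapsto\sum u_xv_yX(x,y;z)$ on its own cell, and similarly for $Y$. The gadget is *forgetful* if the function at the root has oscillation $O(8^{-t})$, uniformly over pedigrees of depth $t\ge1$.

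Gadgets may be concatenated, each new cell being a product of old ones. The averaged kernels then multiply, and the oscillations at the root add.

Put $\theta=\mu/(1-\mu)$, $\sigma=1/(2-2\mu)$, and $\gamma=\mu\rho$. All three lie in $(0,1)$.

**PROPOSITION 2.3:** *Fix $W$. For large $N$, the sets of length $N$ strings of weights $0,\dots,W$ form a forgetful gadget. With error terms depending on $W$,*

$$X(w_1,w_2;w_3)=(1-\mu)^N\sigma^{w_1+w_2}\theta^{w_3}\Big(1+\frac{\rho}{\mu N}\big((w_1+w_2)w_3-\gamma w_1w_2\big)+O(N^{-2})\Big)$$

$$Y(w_1,w_2;w_3)=(1-\mu)^N\theta^{w_1+w_3}\Big(1+\frac{\rho}{\mu^2N}w_1w_3+O(N^{-2})\Big)$$

*In particular, $Y(1,1;1)<X(1,1;1)$ for large $N$.*

PROOF: On one bit,

$$X(x,y;z)=(1-\mu)\,\sigma^{x+y}\,\theta^{z}\cdot\theta^{-(x+y)z}(1-\rho^2)^{xy}$$

Random strings of weights $w,w'$ share a one with probability $ww'/N+O(N^{-2})$. More than one coincidence among three strings has probability $O(N^{-2})$. This gives both expansions, and $Y(1,1;1)/X(1,1;1)\to1-\rho^2$.

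On a given triple of cells, each kernel varies by a bounded factor and is constant on triples with disjoint supports. Fix four grandparents. The normalized functions carried by the two parents are then within bounded factors of uniform. So for every child, the three supports are disjoint with probability $1-O(1/N)$.

The matrix from grandparents to child thus has rows of oscillation $O(1/N)$, and it takes constants to constants. By (1), two generations multiply the largest oscillation by $O(1/N)$. □

A *switch* is a gadget with two disjoint cells, labeled $\pm1$, that are interchanged by a symmetry of the kernels. It necessarily satisfies

$$\log X(a,b;c)=\text{constant}+\alpha(a+b)c-\beta ab$$

A single bit is a forgetful switch, with $\alpha_0=-\frac14\log\theta>0$ and $\beta_0=-\frac14\log(1-\rho^2)>0$. The sign of $\alpha$ can be reversed.

**PROPOSITION 2.4:** *There is a forgetful switch with $\alpha_1<0$ and $|\beta_1/\alpha_1|<\beta_0/\alpha_0$.*

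PROOF: Let $k$ be large and put $\tau=2/(\gamma k)$. Let angles range over the $2k$ multiples of $\pi/k$. Consider first the kernel

$$E=\exp\{2\tau(\cos(\phi_1-\phi_3)+\cos(\phi_2-\phi_3)-\gamma\cos(\phi_1-\phi_2))\}$$

Call $e^{ik\phi}=\pm1$ the parity of $\phi$. The average of $E$ over angles of parities $a,b,c$ has the form $e_0+u(a+b)c+vab$, where $e_0\to1$ as $k\to\infty$. If $I_j(\tau)$ denotes the $j$th discrete Fourier coefficient of $e^{2\tau\cos\phi}$, then

$$u=\sum_{j\bmod 2k}I_{j+k}(\tau)I_j(\tau)I_j(-\gamma\tau),\qquad v=\sum_{j\bmod 2k}I_j(\tau)^2I_{j+k}(-\gamma\tau)$$

Expanding $\exp(\tau e^{i\phi})\exp(\tau e^{-i\phi})$ shows that $I_j(\tau)=(1+O(\tau^2))\tau^{|j|}/|j|!$ uniformly for $|j|<k$, with an extra factor 2 when $j=k$. Dominated convergence gives

$$\frac{k!}{2\tau^k}\,u\ \longrightarrow\ \sum_{j\ge0}\frac{(-2)^j}{j!^2}=1-2+1-\frac29+\frac1{36}-\cdots<0$$

The same estimates give

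$$|v|=O\Big(\frac{(\gamma\tau)^k}{k!}\sum_{j\ge0}\frac{(2/\gamma^2)^j}{j!^2}\Big)=o(|u|)$$

So the logarithm of the averaged kernel has $\alpha\sim u<0$ and $\beta=O(|v|+u^2)=o(|u|)$. Fix a large $k$.

To realize $E$ with strings, take one group of blocks for each angle $\psi$. Each group consists of $\lfloor2\tau\mu N/(\rho kW^2)\rfloor$ blocks of length $N$. Let the cell $R_\phi$ consist of the strings in which every block of group $\psi$ has weight $w(\phi-\psi)=\lfloor W(1+\cos(\phi-\psi))\rfloor$. The total weight does not depend on $\phi$, and

$$\sum_\psi w(\phi-\psi)w(\phi'-\psi)=kW^2\big(2+\cos(\phi-\phi')+O(1/W)\big)$$

Let $N\to\infty$ and then $W\to\infty$. By Proposition 2.3, the averaged kernels $X$ and $Y$ tend, up to constant factors, to $E$ and $\exp\{(2\tau/\mu)\cos(\phi_1-\phi_3)\}$. Since $\tau$ is small, both may be assumed to have oscillation below $1/16$ in $\phi_3$.

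Take as the two cells of the switch the unions of the $R_\phi$ of each parity. They are orbits once rotation of the groups by $2\pi/k$ is allowed, and rotation by $\pi/k$ interchanges them. For large $W$ and $N$ the coefficients are as required.

Finally, let $o_t$ be the largest oscillation at the root of a pedigree of depth $t$. Such a pedigree expands into a sum of pedigrees with cells $R_\phi$, so its root function has oscillation $O(8^{-t})$ on each $R_\phi$. Replace the two parents' functions by their minima on each $R_\phi$, and apply (1) to the averaged kernels. This gives $o_{t+1}\le o_t/16+O(8^{-t})$, whence $o_t=O(8^{-t})$. □

Fix an alphabet of $A$ letters, with $A$ so large that $\Delta_0=6\log(A/(A-32))\le2^{-35}$. A *tag* is an ordered pair of distinct letters. Tags $(i,j)$ and $(j,x)$ are *linked*, in either order, when $i\ne x$. Distinct tags with the same first letter are *mates*.

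**PROPOSITION 2.5:** *There is a forgetful gadget with disjoint cells of equal size, indexed by the tags, in which permutations of the letters are induced by permutations of positions, and*

$$\log X(a,b;c)=\text{constant}-P(a,c)-P(b,c)-S(a,b)$$

*Here, for some constants $0<P_1\le P_2$:*

- *$P=0$ on linked pairs and $P_1\le P\le P_2$ on all other pairs, with $P=P_1$ when the tags share no letter.*
- *$S=0$ on mates and $S\ge32P_2+P_1$ on all other pairs.*

PROOF: Concatenate $k$ single bits with $\lfloor k\alpha_0/|\alpha_1|\rfloor$ copies of the switch of Proposition 2.4, all carrying the same label. The result is a switch with $0\le\alpha_2<|\alpha_1|$, and $\beta_2\to\infty$ as $k\to\infty$.

Form three lists of functions $u$ from tags to $\{\pm1\}$. List 0 contains, for each linked pair, all functions that agree on that pair. List 1 contains every function once. List 2 contains, for each pair of mates, all functions that differ on that pair. Let $G_i(a,b)$ be the sum of $u(a)u(b)$ over list $i$. Up to a common positive factor,

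$$G_0=n_0[a=b]+[a,b\text{ linked}],\qquad G_1=2[a=b],\qquad G_2=n_2[a=b]-[a,b\text{ mates}]$$

where $n_0$ and $n_2$ count the linked pairs and the pairs of mates.

For each entry $u$ of list $i$, take a switch with coefficients $(\alpha_i,\beta_i)$, and give it the label $u(a)$ in the cell of tag $a$. Use list 1 a total of $k'$ times. The lists are invariant under permutations of the letters, and list 1 separates the tags.

Each parent interacts with the child through $\alpha_0G_0+k'\alpha_1G_1+\alpha_2G_2$. This equals $\alpha_0$ on linked pairs, $-\alpha_2$ on mates, and 0 on other distinct pairs. Choose $k'$, independently of $k$, to make it negative on equal pairs. Subtracting it from its value on linked pairs gives $P$, with $P_1,P_2$ independent of $k$.

The parents interact through $-\beta_0G_0-k'\beta_1G_1-\beta_2G_2$. This equals $\beta_2$ on mates, and elsewhere it is bounded above independently of $k$. Taking $k$ large gives $S$. □

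Call a triple of tags $(a,b;c)$ *regular* if all three penalties vanish. The regular triples are exactly

$$a=(j,x),\quad b=(j,y),\quad c=(i,j)\qquad\text{with } i,j,x,y\text{ distinct}\tag{2}$$

Indeed, if the common first letter of the mates were not $j$, both would need second letter $i$ to be linked to $c$, and so they would coincide.

### 2.3 Reduction to Two-Parent Heuristics

A *two-parent heuristic* on a finite set of *types* is a map

$$\mathcal H(x)_s=\sum_{s_1,s_2}x_{s_1}x_{s_2}B(\{s_1,s_2\};s)$$

where each $B(h;\cdot)$ is a probability vector. Here $h$ ranges over unordered pairs, with repetition allowed. Suppose $\mathcal H$ has at most $n$ types, where $n$ is large, and let $x^0$ be a distribution of types. The lower bound needs a GA that follows $\mathcal H$ using only $O(\log n)$ bits, from every initial population, and in the presence of noise.

The idea is that each string states its own type and its parents' types. Mixing makes a false statement about the parents unlikely, so the fitness function can apply $B$.

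Adjoin two auxiliary types, forming a pair $h_0$. They are never produced as children. As parents they act like type 1, except that $B(h_0;\cdot)=x^0$.

Choose $m=O(\log n)$ with $m\ge9\log n$ and $\max(\sigma^2,1-\rho^2)^m\le n^{-20}$. Encode the auxiliary types as $0^{6m}$ and $1^{6m}$, and each other type as $0^m1^m$ followed by $4m$ random bits. Append to each word its complement, and call the result $e(s)$. These words all have the same weight.

With positive probability, the integer sums $e(s_1)+e(s_2)$ of any two distinct pairs differ in at least $m$ positions. If the pairs differ in their auxiliary members, the prefix ensures this. Otherwise each random position distinguishes them with probability at least $1/2$, so the chance of failure is at most $e^{-m/2}$. There are only $O(n^4)$ cases. Fix such a code.

For $h'=\{s_1',s_2'\}$ and $h=\{s_1,s_2\}$, each written in a fixed order, put

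$$\Psi(h',h)=X\big(e(s_1')e(s_1'),\ e(s_2')e(s_2');\ e(s_1)e(s_2)\big)$$

Consider one position of the code and its two copies. If the child's two bits are equal, they contribute $(1-\mu)^2$, $1/4$, or $\mu^2$, according as they agree with two, one, or none of the parents. If they are unequal, they contribute $1/4$ when the parents differ and $\mu(1-\mu)$ otherwise. Therefore

$$\Psi(h',h)\le n^{-20}\Psi(h,h)\quad(h'\ne h),\qquad \Psi(h_0,h_0)\le n^{-20}\Psi(h,h)\quad(h\ne h_0)\tag{3}$$

A *record* $d=(s,h)$ consists of a type and a pair of types. There are $O(n^3)$ records. For each tag $(i,j)$ and record $(s,\{s_1,s_2\})$, form a cell by concatenating:

1. $L$ copies of the cell of $(i,j)$ from Proposition 2.5.
2. One register of $24m$ bits for each letter. Register $i$ holds $e(s)e(s)$, register $j$ holds $e(s_1)e(s_2)$, and the others hold zeros.
3. $L'$ copies of the weight-one cell of Proposition 2.3.

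These cells are disjoint and of equal size. Let $U$ be their union, and let $U_d$ be the union of those with record $d$. Define

$$f_0=\frac{B(h;s)+n^{-20}}{\Psi(h,h)}\ \text{ on }U_{(s,h)},\qquad f_0=0\ \text{ off }U$$

Positivity of the fitness will be restored later. Let $\mathcal F_0$ be selection by $f_0$, and put $\mathcal P=\mathcal F_0\circ\mathcal M$. This map is defined on all of $\Lambda$.

Put $\varepsilon=e^{-P_1L}$. By the last assertion of Proposition 2.3, some $L'=O(L+\log n)$ makes $(1-\chi)Y\le\varepsilon\chi X$ for every triple of cells.

Write $\lesssim$ and $\asymp$ for inequality and equality up to factors $n^{O(1)}$, where the exponent does not depend on $L$. Distributions uniform on each cell remain so under $\mathcal P$. Before normalization, their masses evolve by a quadratic map whose coefficients $Q$ can be scaled so that

$$Q\asymp e^{-L(P(a,c)+P(b,c)+S(a,b))}\ \text{ always},\qquad D\le Q\le(1+\varepsilon)D\ \text{ on regular triples}\tag{4}$$

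Here $a,b,c$ are the tags. If the parents have the pair of types $h'$ and the child has record $(s,h)$, then by (3),

$$D=f_0(s,h)\,\Psi(h',h)=B(h;s)[h=h']+O(n^{-20})\tag{5}$$

The second part of (4) follows from (2). In every register except $j$, at most one of the three strings is nonzero, and its weight is fixed, so these registers contribute a constant.

Let $\Sigma$ be the set of distributions supported on $U$ and uniform on each $U_d$. It is invariant under $\mathcal P$, because the $U_d$ are orbits of a common group of position permutations. For $q$ positive on $U$, let $\nu(q)$ be the largest oscillation of $q$ on any $U_d$. The next result shows that $\Sigma$ attracts everything.

**PROPOSITION 2.6:** *If $L$ is a sufficiently large constant multiple of $\log n$, then $\nu(\mathcal P^t(q))=O(8^{-t}\log n)$ for all $q\in\Lambda$ and $t\ge9$.*

PROOF: The main step is to prove that

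$$\nu(\mathcal P^7(q))\le16^{-7}\min(1,\nu(q))\tag{6}$$

for distributions $q$ on $U$ that are positive and uniform on each cell.

Let $q_a$ be the mass of tag $a$. Let $Z_j$ be the largest product $q_aq_b$ over mates with first letter $j$. Let $Z$ and $\vartheta Z$ be the largest and second largest of the $Z_j$, attained at letters $j_1$ and $j_2$. By (4), after one generation and at all later times, every tag has mass $\gtrsim e^{-2P_2L}$. From then on $Z\gtrsim e^{-4P_2L}$, and so

$$Q\lesssim\varepsilon Z^8\quad\text{when the parents are not mates}\tag{7}$$

Let $q'$ be the following generation, unnormalized and divided by $Z$. By (2), (4), and (7), $q'_{(i,j)}\lesssim Z_j/Z+\varepsilon$. Hence $Z_i'\lesssim\vartheta+\varepsilon$ for every $i$.

Now let $i$ and $x$ be distinct letters that do not occur in the pairs attaining $Z_{j_1}$ and $Z_{j_2}$. Then

$$q'_{(i,j_1)}\gtrsim1,\qquad q'_{(i,j_2)}\gtrsim\vartheta,\qquad q'_{(i,x)}\gtrsim\varepsilon^2$$

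So $Z_i'\gtrsim\vartheta+\varepsilon^2$ for at least two letters $i$, and

$$\vartheta'\gtrsim\frac{\vartheta+\varepsilon^2}{\vartheta+\varepsilon}$$

One application gives $\vartheta\gtrsim\varepsilon$, and a second gives $\vartheta\gtrsim1$. Thus $\bar q=\mathcal P^3(q)$ has $\vartheta\gtrsim1$. It also satisfies $\nu(\bar q)\le8\nu(q)$.

Write $Q=Q_0+Q_1$, where $Q_0=D$ on regular triples and $Q_0=0$ elsewhere. Expand the next four generations as $F_0(\bar q)+F_1(\bar q)$, where $F_0$ collects the terms that use $Q_0$ at all 15 matings. Both $F_0$ and $F_1$ have degree 16 and nonnegative coefficients, and both commute with permutations of the letters.

By (2), the 16 leaf tags of a term of $F_0$ must form 8 pairs of mates, and two pairs with a common grandchild must have different first letters. Call such leaves admissible. Given admissible leaves and any root tag, six letters remain to be chosen. Any six distinct letters that avoid the at most 26 already present will do. The number of regular completions is therefore between $(A-32)^6$ and $A^6$.

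Since $D$ does not depend on tags, (1) may be applied for each choice of leaf records. This gives

$$\nu(F_0(\bar q))\le\min(\Delta_0,\ 8\Delta_0\,\nu(\bar q))$$

Alternating the pairs that attain $Z_{j_1}$ and $Z_{j_2}$ gives admissible leaves, so every component of $F_0(\bar q)$ is $\gtrsim Z^8$. Every term of $F_1(\bar q)$ is $\lesssim\varepsilon Z^8$. If its 8 leaf pairs are mates, this holds because $Q_1\lesssim\varepsilon$, and otherwise it holds by (7). There are $n^{O(1)}$ terms, so for the stated $L$ one has $F_1(\bar q)\le F_0(\bar q)/n$.

Also $\nu(F_1(\bar q))\le16\nu(\bar q)$. The factor $1+F_1/F_0$ therefore adds at most $n^{-1}\min(1,17\nu(\bar q))$ to $\nu$. Since $64\Delta_0\le16^{-7}/2$, this proves (6).

For arbitrary $q$, put $q_t=\mathcal P^t(q)$. On each cell, $q_t$ is a nonnegative combination of root functions of pedigrees of depth $t-1$. The cells are concatenations of $O(\log n)$ forgetful gadgets of constant size. So for $t\ge2$, the oscillation of $q_t$ on each cell is $O(8^{-t}\log n)$. Averaging $q_t$ over cells and using (6) gives

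$$\nu(q_{t+7})\le16^{-7}\min(1,\nu(q_t))+O(8^{-t}\log n)$$

The result follows by induction. □

Fix such an $L$, large enough that also $Q_1\le n^{-20}$. The string length is now $O(\log n)$.

Fixed points will be transferred by a quantitative form of a standard perturbation argument. For a fixed point $y$ of a map $F$, put

$$R(F,y)=\sum_{t\ge0}\|(dF_y)^t\|$$

This is finite exactly when $y$ is stable.

**PROPOSITION 2.7:** *Let $F,\tilde F$ be continuously differentiable maps of a simplex into itself. Suppose $dF$ has Lipschitz constant $\Gamma\ge1$, $F(y)=y$, and $R(F,y)\le R$. Suppose $F-\tilde F$ and its differential have norm at most $\epsilon\le1/(16\Gamma R^3)$.*

*Then $\tilde F$ has a fixed point $\tilde y$ with $\|\tilde y-y\|\le2R^2\epsilon$ and $R(\tilde F,\tilde y)\le2R^2$. For $0\le\epsilon'\le\epsilon$, every $\epsilon'$-trajectory of $\tilde F$ that comes within $1/(4\Gamma R^2)$ of $y$ satisfies $\limsup\|y_t-\tilde y\|\le2R^2\epsilon'$.*

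PROOF: Let $J=dF_y$ and $|v|=\sum_t\|J^tv\|$. Then $\|v\|\le|v|\le R\|v\|$ and $|Jv|=|v|-\|v\|$. Consider the part of the simplex where $|y'-y|\le1/(4\Gamma R)$. There $\|d\tilde F-J\|\le1/(2R)$, so $\tilde F$ contracts $|\cdot|$ by the factor $1-1/(2R)$. By the bound on $\epsilon$, no $\epsilon$-trajectory leaves this set. All the claims follow from the contraction principle. □

The reduction can now be stated. Given an assignment of types to strings, let $\pi(p)$ be the distribution of types under $\mathcal F(p)$.

**PROPOSITION 2.8:** *There is a constant $C_0$ such that, for large $n$ and every $\mathcal H$ and $x^0$ as above, some simple GA with string length at most $C_0\log n$ and ratio at most $n^{C_0}$ has an assignment of types with the following properties. Let $(p_t)$ be any $n^{-C_0}$-trajectory of this GA.*

*(a) For $t\ge C_0\log n$,*

$$\|\pi(p_{t+1})-\mathcal H(\pi(p_t))\|\le n^{-4}$$

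*If $p_0$ is within $n^{-C_0}$ of the uniform population, this holds for all $t\ge0$, and $\|\pi(p_0)-x^0\|\le n^{-4}$.*

*(b) For each fixed point $x^*$ of $\mathcal H$ with $R(\mathcal H,x^*)\le n$, the GA has a stable fixed point $p^*$ with $\|\pi(p^*)-x^*\|\le n^{-4}$. If $\limsup\|\pi(p_t)-x^*\|<n^{-3}$, then $\limsup\|p_t-p^*\|\le1/n$. If in addition $(p_t)$ is an exact trajectory, then $p_t\to p^*$.*

*(c) If this $x^*$ is concentrated on one type $s$, then at the times covered by (a), $\pi(p_t)_s\le1/2$ implies $\|p_{t+1}-p^*\|\ge1/C_0$.*

PROOF: Let $\zeta$ be a sufficiently small fixed negative power of $n$. Put $f=f_0+\zeta$, and consider $\zeta$-trajectories. The constant $C_0$ is chosen last. Assign the type $s$ to the strings of $U_{(s,h)}$ when $s$ is not auxiliary, and type 1 to all other strings. Let $\xi$ denote any quantity bounded by $n^{O(1)}\zeta$, with exponent independent of $\zeta$.

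(a) Put $q_t=\mathcal F_0(p_t)$. Every component of $\mathcal M(q)$ is at least $n^{-O(1)}$. For $t\ge1$ it follows that $\|\mathcal F(p_t)-q_t\|\le\xi$ and that $\operatorname{dist}(q_{t+1},\mathcal P(q_t))\le\xi$ on $U$. Since $\mathcal P$ at most doubles projective distances, Proposition 2.6 gives

$$\nu(q_{t+j})\le O(8^{-j}\log n)+2^j\xi$$

Choose $j$ with $2^j$ of order $\zeta^{-1/4}$. Then $\nu(q_t)\le\zeta^{1/2}$ for $t>j$. If $p_0$ is within $\zeta$ of uniform, the same holds for $t\le j$, because $\mathcal F_0$ maps the uniform population into $\Sigma$.

Identify $\Sigma$ with the simplex of distributions of records. At these times, the record distributions $y_t$ of the $q_t$ form an $O(\zeta^{1/2})$-trajectory of $\mathcal P|_\Sigma$.

Let $\Pi$ take a distribution of records to its distribution of types. Let $\Phi(x)$ be the distribution of $(s,h)$ when $h$ is a pair drawn from $x$ and $s$ is drawn from $B(h;\cdot)$. By (4) and (5), $\mathcal P|_\Sigma$ is within $O(n^{-17})$ of $\Phi\circ\Pi$, and the same is true of their differentials. In particular, the auxiliary types have mass $O(n^{-17})$ after one step. In their absence $\Pi\circ\Phi=\mathcal H$.

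The uniform population gives record masses proportional to $f_0$. By (3), its distribution of types is within $O(n^{-17})$ of $x^0$. This proves (a).

(b) The point $y^*=\Phi(x^*)$ is fixed by $\Phi\circ\Pi$. The differential $J$ there satisfies $J^{t+2}=d\Phi\,(d\mathcal H_{x^*})^t\,\Pi J$, so $R(\Phi\circ\Pi,y^*)\le5n$. Apply Proposition 2.7 with $\Gamma=2$ and $\epsilon=n^{-16}$. It yields a fixed point $q^\circ\in\Sigma$ of $\mathcal P$, within $O(n^{-14})$ of $y^*$, with $R(\mathcal P|_\Sigma,q^\circ)=O(n^2)$.

Under the hypothesis on $(p_t)$, the $y_t$ come within $O(n^{-3})$ of $y^*$. Hence

$$\limsup\|q_t-q^\circ\|=O(n^2\zeta^{1/2})\tag{8}$$

The directions transverse to $\Sigma$ remain. Let $v$ have sum zero, with $|v|\le q^\circ$ componentwise, and let $z,z'\in U_d$. For real $u$, apply $\mathcal P^t$ to the distribution on $U$ proportional to $q^\circ e^{uv/q^\circ}$. Let $\varphi(u)$ be the logarithm of the ratio of the resulting components at $z$ and $z'$.

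Proposition 2.6 gives $|\varphi|=O(8^{-t}\log n)$ for $t\geq9$. Also $|\varphi''|\le4^t$, since $\varphi''$ is the difference of two variances of quantities bounded by $2^t$. Landau's inequality $|\varphi'|^2\le4\sup|\varphi|\sup|\varphi''|$ now shows that $(d\mathcal P_{q^\circ})^tv$ is within $O(2^{-t/2}\log n)$ of the tangent space of $\Sigma$.

The operator $d\mathcal P_{q^\circ}$ has norm $n^{O(1)}$, its values are supported on $U$, and $q^\circ\ge n^{-O(1)}$ there. It is block triangular with respect to the tangent space of $\Sigma$. By the preceding estimates, the norms of the powers of each diagonal block have sum $n^{O(1)}$. Thus $R(\mathcal P,q^\circ)\le n^{O(1)}$ in all of $\Lambda$.

The differential of $\mathcal P$ has Lipschitz constant $n^{O(1)}$, and $\mathcal F\circ\mathcal M-\mathcal P$ and its differential are bounded by $\xi$. A second use of Proposition 2.7 gives a stable fixed point $q^*$ of $\mathcal F\circ\mathcal M$, within $\xi$ of $q^\circ$. It attracts all points within $n^{-O(1)}$ of $q^\circ$, with exponent independent of $\zeta$. Since $\mathcal F\circ\mathcal M=\mathcal F\circ\mathcal G\circ\mathcal F^{-1}$, part (b) follows from (8) with $p^*=\mathcal M(q^*)$.

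(c) Let $V$ consist of the positions, in all the registers, at which $e(s)e(s)$ has a zero. Then $|V|=12mA$. All but $o(1)$ of the mass of $q^*$ has record $(s,\{s,s\})$, and such strings vanish on $V$. A string of $U$ whose record has any other type has at least $m$ ones on $V$. Mixing changes a frequency $v$ of ones to $\mu+\rho v$. So the frequencies of ones on $V$ in $p_{t+1}$ and in $p^*$ differ by at least $\rho/(24A)-o(1)$. □

### 2.4 The Lower Bound

It remains to construct two-parent heuristics with the desired behavior. The first is a collection of competing pairs of the classical Lotka–Volterra kind.

**PROPOSITION 2.9:** *For large $N$ there is a two-parent heuristic with $2N+1$ types that has $2^N$ fixed points, at mutual distances at least $2/(N+1)$, each satisfying $R(\mathcal H,x^*)\le N^3$.*

PROOF: The types are $0,\pm1,\dots,\pm N$. Put the parents in random order $a,b$. The child has type $a$, with three exceptions:

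- If $a=0$, it has type $b$ with probability $1/2$.
- If $a=b$, it has type 0 with probability $1/2$.
- If $a=-b$, it has type 0.

For $i\ne0$ this gives

$$\mathcal H(x)_i=x_i+\tfrac12x_i(x_0-x_i-2x_{-i})$$

Choose one member of each pair $\pm i$. Giving mass $w=1/(N+1)$ to the chosen types and to type 0 produces a fixed point. In the coordinates of the chosen and unchosen types, with $E$ the matrix of ones, the differential is

$$\begin{pmatrix}I-\frac w2(I+E)&-\frac w2(2I+E)\\0&(1-\frac w2)I\end{pmatrix}$$

The diagonal blocks have Euclidean norm at most $1-w/2$, and the remaining block has Euclidean norm at most 1. The Euclidean norms of the powers therefore sum to $O(N^2)$. Changing norms costs a factor $O(\sqrt N)$. □

The second heuristic stores an $N$ bit counter in the frequencies of its types. An alarm shuts the counter down when it overflows or when the population disagrees about its state.

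**PROPOSITION 2.10:** *There is a constant $C_1$ such that, for large $N$, some two-parent heuristic with at most $N^{C_1}$ types has a distribution $x^0$ and a fixed point $x^*$ with the following properties. The fixed point is concentrated on one type $s$, and $R(\mathcal H,x^*)\le N^{C_1}$. For $\epsilon\le N^{-C_1}$, every $\epsilon$-trajectory satisfies*

$$\limsup\|x_t-x^*\|\le N^{C_1}\epsilon$$

*If the trajectory starts within $\epsilon$ of $x^0$, then type $s$ has frequency at most $1/2$ for all $t\le2^N$.*

PROOF: The counter has states $(i,c,b)\in\{1,\dots,N\}\times\{0,1\}^2$, giving a position, a carry, and an output bit. It also has a halting state $\bot$ with output 0. On reading a bit $y$ it moves as follows:

$$(i,c,b)\to(i+1,\,cy,\,c\oplus y)\ \ (i<N),\qquad (N,0,b)\to(1,\,y,\,1\oplus y),\qquad (N,1,b),\,\bot\to\bot$$

The bit read in forming the $j$th state is the output of the $(j-N)$th. Each sweep of $N$ steps thus adds one to a binary number, and overflow causes a halt. The counter halts from every history. From $(N,0,0)$, with all earlier outputs zero, it runs for more than $2^N$ steps.

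Choose a constant $k$ such that, in $2^k$ independent samples of a state and two bits, the frequencies of all states and of both bits are within $0.04$ of their means with probability at least $0.995$. Chebyshev's inequality permits this regardless of the number of states, since the variances sum to at most $3\cdot2^{-k}$. Let $M=\lceil\log_2(10kN)\rceil$ and $T=k(N-1)-M$.

A type has the following fields: a state, an alarm bit, an age in $\{0,\dots,T\}$, bits $y^1,\dots,y^M$, and lists $l_1,\dots,l_{k-1}$. Let $l_0$ be its own triple (state, alarm, $y^M$). The list $l_i$ consists of $2^i$ such triples. There are $N^{O(1)}$ types. With the parents in random order, a child is formed by these rules:

1. Its list $l_{i+1}$ is the concatenation of the parents' lists $l_i$. Its *sample* is the concatenation of their lists $l_{k-1}$.
2. In the sample, let $\hat\kappa$ be a most frequent state, with frequency $\hat u$, and let $\hat a,\hat y$ be the frequencies of the two bits. The child's alarm is 1 exactly when $\hat u<0.85$, $\hat a>0.3$, or $\hat\kappa=\bot$.
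3. Its state is $\bot$ if $\hat a>0.7$. Otherwise it is the successor of $\hat\kappa$ on reading $[\hat y>0.35]$.
4. With probability $2^{-M}$, its age is the first parent's output bit. Otherwise its age is the first parent's age plus one if that age lies in $\{1,\dots,T-1\}$, and is 0 if not.
5. Its bit $y^1$ is 1 exactly when a parent has age $T$. Its bit $y^{i+1}$ is 1 exactly when a parent has $y^i=1$.

On an exact trajectory, the sample of an individual in generation $t+k$ consists of $2^k$ independent triples from generation $t$. If the output bit has frequency $z$ in generation $t$, then in generation $t+k(N-1)$ the bit $y^M$ has frequency

$$1-(1-\lambda z)^{2^M},\qquad\text{where } 2^M\lambda=(1-2^{-M})^{T-1}\in[0.9,1]\tag{9}$$

On an $\epsilon$-trajectory these relations hold up to $N^{O(1)}\epsilon$. Errors accumulate additively along the ages, and at most double at each of the $k+M$ other stages.

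Let $\kappa_t$ be a most frequent state in generation $t$, let $u_t$ be its frequency, and let $a_t$ be the frequency of the alarm. If $u_t\ge0.8$, the frequency (9) is at most $0.21$ or at least $0.5$, according as $\kappa_t$ has output 0 or 1.

In each residue class modulo $k$, some $t$ has $a_t\ge0.5$. Suppose not. Then $u_t\ge0.8$ and $\kappa_t\ne\bot$ throughout the class, since otherwise rule 2 gives $a_{t+k}\ge0.99$. By rule 3 and (9), the $\kappa_t$ in the class eventually follow the counter. The counter halts, which is a contradiction.

Let $b_t$ be the frequency of individuals whose state and alarm are not $(\bot,1)$. Once $a_t\ge0.5$, one has $a_{t+k}\geq0.99$ and $b_{t+2k}\le0.01$. A child is counted in $b$ only if at least $0.3$ of its sample is. By Chebyshev's inequality, $b_{t+k}\le b_t/2+N^{O(1)}\epsilon$ from then on.

Let $s$ be the type with state $\bot$, alarm 1, age 0, all $y^i=0$, and all list entries $(\bot,1,0)$. Two parents of type $s$ have a child of type $s$. The frequency with which any other field differs from its value in $s$ is at most $N^{O(1)}(\epsilon+\max b_{t'})$, where the maximum is over the preceding $2kN$ generations. This proves the bound on the limit superior.

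To estimate the differential at $x^*$, add a small mass $v$ of another type. To first order in $v$, an individual descends from at most one such founder. At least half of its sample then has alarm 1. So all alarms are 1 from generation 1, all states are $\bot$ from generation $k+1$, and all fields are restored by generation $2kN$. Until then the frequency of types other than $s$ is at most $N^{O(1)}v$, by the same accounting as for errors. Hence $R(\mathcal H,x^*)\le N^{O(1)}$.

Finally, let $x^0$ be concentrated on the type with state $(N,0,0)$, age 0, all bits 0, and all list entries equal to its own triple. Start within $\epsilon$ of $x^0$. Until the counter halts, induction gives $u_t\ge0.99$ and $a_t\le0.01$, and shows that $\kappa_t$ is the counter's state after $\lceil t/k\rceil$ steps. Since type $s$ has alarm 1, the last claim follows. □

The propositions combine to give the main result.

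**THEOREM 2.1:** *Fix $0<\mu<1/2$ and $0<\chi\le1$. There are positive constants $c,C,\delta_0$ such that the infinite population simple GA with proportional selection, uniform crossover, and bitwise mutation has the following properties.*

1. *Let $\ell\ge2$, $0<\zeta<1$, and $\delta>0$, and let $f$ have ratio at most $K$. Convergence that survives noise $\zeta$ takes at most $\exp((\ell K/\zeta)^C)$ generations. The same number bounds the size of any set of fixed points at mutual distances greater than $\zeta$.*

2. *Fix $0<\delta\le\delta_0$, let $\ell$ be sufficiently large, and let $\ell^2\le K\le2^\ell$. For some $f$ of ratio at most $K$, the heuristic is focused and well behaved, it has exactly one fixed point, and that point is stable. Convergence from every initial population survives noise $1/K$. Yet the time to convergence exceeds $\exp(K^c)$ from the uniform population, and from all of $\Lambda$ except at most a fraction $K^{-1/3}$ of its volume.*

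3. *For the same $\ell$ and $K$, some $f$ of ratio at most $K$ gives more than $\exp(K^c)$ stable fixed points at mutual distances greater than $1/K$.*

PROOF: Let $H$ be the number of covering sets in Proposition 2.2. All fixed points lie in $\mathcal G^{t_0}(\Lambda)$, which gives the second claim of part 1.

Suppose a trajectory has not come within $\delta$ of its limit by time $t_0+H$. Then $\|p_i-p_j\|\le\zeta$ for some $t_0\le i<j\le t_0+H$. Following the trajectory to $p_{j-1}$, and then repeating $p_i,\dots,p_{j-1}$ forever, gives a $\zeta$-trajectory that never comes within $\delta$. This proves part 1.

For parts 2 and 3, put $N=\lfloor K^{c_1}\rfloor$ and $n=\lceil N^{C_1+3}\rceil$. Apply Proposition 2.8 to the heuristics of Propositions 2.10 and 2.9, respectively. Let $\ell_0$ be the resulting string length. Choose the constant $c_1>0$ so small that $N$, $n^{C_0}$, and $\mu^{-\ell_0}$ are at most $K^{1/10}$. Then $\ell_0\le\ell/10$.

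Call the first $\ell_0$ positions the *core*, and extend $f$ to length $\ell$ by ignoring the other positions. The core marginal of a $\zeta$-trajectory is a $\zeta$-trajectory of the core GA.

To control the other positions, condition a population $p$ on a core string. Couple the distribution of the remaining bits to the uniform distribution so as to minimize expected Hamming distance. Let $w(p)$ be the largest such expected distance over core strings of positive mass. Then $p$ is within $2w(p)$ of the product of its core marginal with the uniform distribution.

Selection does not change these conditional distributions. Given the parents' cores and whether crossover occurs, the child's core is independent of its other bits. Regard mutation as rerandomizing each bit with probability $2\mu$, and use the same crossover choices and rerandomizations in the coupled copies. This gives

$$w(\mathcal G(p))\le\rho\,w(p)\tag{10}$$

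Every core string has mass at least $K^{-1/10}$ under $\mathcal G(p)$. A perturbation of size $1/K$ therefore changes $w$ by $O(\ell K^{-9/10})=o(1)$. So $w\to0$ along exact trajectories, and $\limsup w=o(1)$ along $1/K$-trajectories.

A stable fixed point of the core GA, multiplied by the uniform distribution, is a fixed point of the full GA. Near it, $w$ is comparable to the distance from the invariant affine set of such products. By (10) the transverse eigenvalues have modulus at most $\rho$, so this fixed point is stable.

Part 3 now follows from Propositions 2.8(b) and 2.9. The fixed points are sufficiently separated because $\pi$ has Lipschitz constant at most $2n^{C_0}$.

For part 2, use Proposition 2.10 with $\epsilon=n^{-4}$. By Proposition 2.8(a), the core of every $1/K$-trajectory has $\limsup\|\pi(p_t)-x^*\|<n^{-3}$. By Proposition 2.8(b) and (10), all exact trajectories converge to one stable fixed point, and all $1/K$-trajectories come within $\delta$ of it. The heuristic is well behaved by Section 1.1.

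If the initial core marginal is within $K^{-1/10}$ of uniform, Propositions 2.8(c) and 2.10 keep the population at distance at least $\delta_0=1/C_0$ from the fixed point for $1\le t\le2^N$.

Finally, let $p$ be uniformly distributed on $\Lambda$. Each core frequency has mean $2^{-\ell_0}$ and variance at most $2^{-\ell_0-\ell}$. The expected distance of the core marginal from uniform is thus at most $2^{(\ell_0-\ell)/2}\le K^{-9/20}$. By Markov's inequality, that distance exceeds $K^{-1/10}$ with probability less than $K^{-1/3}$. □

## 3. Conclusion

For $\ell^2\le K\le2^\ell$ and noise $1/K$, the two halves of Theorem 2.1 give a worst-case time to convergence of $\exp(K^{\Theta(1)})$. Although $\Lambda$ has dimension $2^\ell-1$, the number of bits that genetic search can reliably store in it is at most a power of $K$. Some fitness functions use a power of $K$ bits, and can be made to count through all their settings.

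If the ratio is unrestricted and the noise is $2^{-\ell}$, the worst case is $2^{2^{\Theta(\ell)}}$. The lower bound is the case $K=2^\ell$. The upper bound follows as in part 1, because $\Lambda$ contains at most $(1+2/\zeta)^{2^\ell}$ points at mutual distances greater than $\zeta$.

The largest possible number of stable fixed points is also $2^{2^{\Theta(\ell)}}$, with no separation required. They are nondegenerate solutions of $2^\ell-1$ cubic equations, so Bézout's theorem bounds their number by $3^{2^\ell}$.

### 3.1 Hypotheses

Crossover is necessary for the doubly exponential bound. When $\chi=0$, selection preserves projective distance, and by Birkhoff's theorem mutation contracts it by the factor $(1-\theta^\ell)/(1+\theta^\ell)$. There is then a single fixed point, and for fixed $\delta$ the time to convergence is $2^{O(\ell)}$ for every fitness function. Any fixed positive crossover rate adds an exponential to the worst case.

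Both halves of the proof use a mutation rate that does not vary with $\ell$, and a crossover that treats positions independently. Mutation at rate $1/\ell$ and one-point crossover are not covered.

The exponents $c$ and $C$ are far apart, and the lower bound begins only at enormous string lengths. Its fitness functions are contrived. They limit what any general theorem can assert, and are not offered as typical. Whether the factor $\ell$ can be removed from the covering bound of Proposition 2.2 is left open.

### 3.2 Implications

Logarithmic convergence does not by itself imply rapid settling. The GA of part 2 satisfies Vose's hypotheses and has neither unstable fixed points nor basin boundaries. Nevertheless, with the uniform density on $\Lambda$, the constant in its $O(-\log\delta)$ bound can be doubly exponential in the string length.

The delay also occurs in finite populations. Run that GA with any population size $r\ge K$, starting from random strings. By Hoeffding's inequality, a given core frequency differs from its conditional mean by more than $K^{-1/5}$ with probability at most $2\exp(-2K^{3/5})$. With probability tending to one, the core marginals therefore start within $K^{-1/10}$ of uniform and form a $K^{-1/10}$-trajectory for $2^N$ generations. Throughout that time they stay at distance at least $\delta_0$ from the core marginal of the fixed point, however large $r$ is.

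Vose (1996) proposed describing punctuated equilibria by a Markov chain whose states are the fixed points of $\mathcal G$, and cautioned against identifying those points with optima of the fitness function. Part 3 gives that caution a quantitative form: a simple GA can have doubly exponentially many stable fixed points, while its search space has only $2^\ell$ strings.
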